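# Exact minimax rates for transporting conditional risk ratios when the baseline risk is not bounded away from zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transporting a conditional risk ratio from a trial to a target population involves dividing by the baseline risk, which identification requires only to be nonzero. Here, we determine how accurately the counterfactual risk in the target population can be estimated when the baseline risk has no lower bound. We consider a binary outcome, known treatment probabilities, and $d$ covariates with $s$-Hölder densities bounded away from zero. The conditional risks are $s$-Hölder and at most a constant multiple of the trial's baseline risk, and the conditional risk ratio is $\gamma$-Hölder. For all $s>0$ and $\gamma\ge0$, the minimax absolute error has exact order
$$n^{-1/2}+(\log n/n)^{(s+\gamma)/(s+d)}(\log n)^{-2}.$$
Thus $\sqrt n$-consistent estimation is possible if and only if $s+2\gamma\ge d$. When the target population uses only the control treatment, we give an efficient estimator throughout that region. If $s>d/2$ and $s+2\gamma<d$, all conditional risks can be estimated faster than $n^{-1/4}$ and the influence function is bounded, yet no estimator is $\sqrt n$-consistent at every law in the model.

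## 1 Introduction

Conditional risk ratios are often thought to vary less between populations than conditional risk differences. This belief can be used to identify treatment effects in a target population (Huitfeldt et al., 2019; Dahabreh et al., 2022). Wang et al. (2024) derived the corresponding influence functions and proposed estimators whose bias is a product of nuisance errors. They state that fourth-root rates for the outcome regressions and the participation odds suffice for efficiency. Their conditions require the baseline risk to be nonzero, but do not bound it below. This matters because relative measures are often used when some patients have very low risk.

Existing optimality results do not cover this setting. Zeng et al. (2023) give minimax bounds when outcome means are transportable. For the missing data mean under strict positivity, with nuisance smoothness $s$ and $\gamma$, the $\sqrt n$-rate requires $2s+2\gamma\ge d$ (Robins et al., 2009). Holzmann and Meister (2026) estimate functionals of a $\gamma$-smooth density ratio at the $\sqrt n$-rate when $\gamma>d/2$ and the denominator satisfies a local lower bound.

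The closest work is on the entropy of an $s$-Hölder density that may vanish. Han et al. (2020) prove a lower bound of the same order as our rate at $\gamma=0$. For $s\le2$, they and Jiao et al. (2018) match it up to logarithms. That problem has no counterpart of a smooth risk ratio.

Here, we find the minimax rate, including its logarithmic factor, jointly in the smoothness $s$ of the risks and the smoothness $\gamma$ of their ratio. Under conditions (H1)–(H4) below, the $\sqrt n$-threshold is $s+2\gamma=d$, so the smoothness of the risks counts half as much as in the usual threshold. When $\gamma=s$, the usual regression rates satisfy the product condition of Wang et al. only for $s>d/2$. We lower this requirement to $s\ge d/3$ and show that it cannot be lowered further. When the ratio is rough, we show that fourth-root rates are insufficient for every estimator.

## 2 Only the control treatment is used in the target population

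### 2.1 Data and estimands

We observe $n$ independent copies of $O=(X,S,A,Y)$, with $X\in[0,1]^d$ and binary $S$, $A$, and $Y$. Trial participants have $S=1$. Members of the target population have $S=0$ and receive the control treatment $A=0$. Write
$$\mu_{jk}(x)=\mathrm E[Y\mid X=x,S=j,A=k],\qquad r=\mu_{11}/\mu_{10},\qquad q(x)=\Pr[A=1\mid X=x,S=1].$$
Let $f_j(x)\,dx=\Pr[X\in dx,S=j]$ and $\kappa=\Pr[S=0]^{-1}$. Under conditions (A1)–(A6) of Wang et al., $\mathrm E[Y^1\mid S=0]$ equals
$$\alpha=\mathrm E[r(X)\mu_{00}(X)\mid S=0].$$
The control risk is estimated by a sample mean, so we focus on $\alpha$.

Let $\mathcal H(s,M)$ be the Hölder ball in which derivatives of order at most $j=\lceil s\rceil-1$ are bounded by $M$, and those of order $j$ are $(s-j)$-Hölder with constant $M$. Fix $s>0$, $\gamma\ge0$, $M\ge2$, and $0<\varepsilon\le1/2$. The model $\mathcal P$ consists of the laws satisfying the following conditions.

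*(H1) Positivity:* $f_0,f_1\ge\varepsilon$, and $q$ is a known function with values in $[\varepsilon,1-\varepsilon]$.

*(H2) Smooth densities and risks:* $f_0,f_1,\mu_{11},\mu_{10},\mu_{00}\in\mathcal H(s,M)$.

*(H3) Bounded ratios:* almost everywhere, $\mu_{10}>0$, $r\le M$, $\mu_{00}\le M\mu_{10}$, and $r\mu_{00}\le1$.

*(H4) Smooth risk ratio:* if $\gamma>0$, then $r\in\mathcal H(\gamma,M)$.

The last inequality in (H3) says that the transported risk is a probability. Constants $C$ may depend on $(s,\gamma,d,M,\varepsilon)$, and $n$ is assumed large. Define
$$\rho_n=(\log n/n)^{(s+\gamma)/(s+d)}(\log n)^{-2}.$$

### 2.2 Lower bound analysis

The next two theorems limit the accuracy of every estimator; Appendix A contains the proofs.

**Theorem 1.** *Under (H1)–(H4),*
$$\inf_{\widehat\alpha}\sup_{P\in\mathcal P}\mathrm E_P|\widehat\alpha-\alpha|\ge C^{-1}(n^{-1/2}+\rho_n).$$

The asymptotic statements of Wang et al. concern a fixed law, whereas a minimax bound lets the law change with $n$. The obstruction also occurs at a fixed law.

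**Theorem 2.** *Suppose $s+2\gamma<d$. For every sequence of estimators $\widehat\alpha_n$ and every sequence $u_n\downarrow0$, there is a single $P\in\mathcal P$ such that*
$$\limsup_{n\to\infty}\Pr\nolimits_P\big[|\widehat\alpha_n-\alpha|>u_n\rho_n\big]\ge1/4.$$

For example, take $d/2<s<d$ and $\gamma<(d-s)/2$. The three risks and the participation odds can be estimated in $L_2$ at the rate $n^{-s/(2s+d)}=o(n^{-1/4})$ (Stone, 1982). Nevertheless, no estimator is $\sqrt n$-consistent throughout $\mathcal P$. The fourth-root statement of Wang et al. therefore needs an additional condition, such as a lower bound on $\mu_{10}$.

The difficulty comes from the relative scale. In the construction giving the term $\rho_n$, the two populations have the same known covariate distribution, and the conditional risk difference $\mu_{11}-\mu_{10}$ is known exactly.

### 2.3 Estimation

Define $a=\mu_{11}f_1$, $b=\mu_{10}f_1$, $c=\mu_{00}f_0$, and $\omega=c/b$. Then $r=a/b$, both $r$ and $\omega$ are at most $M_1=M^2/\varepsilon$, and $\alpha=\kappa\theta$ with $\theta=\int r\omega b$. Let
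$$Z^a=\frac{SAY}{q(X)},\qquad Z^b=\frac{S(1-A)Y}{1-q(X)},\qquad Z^c=(1-S)Y.$$
For $g\in\{a,b,c\}$ and bounded $\psi$,
$$0\le Z^g\le1/\varepsilon,\qquad \mathrm E[Z^g\psi(X)]=\int\psi g.\tag{1}$$
With $G=S[A/q(X)-(1-A)/\{1-q(X)\}]$, the influence function of Wang et al. is
$$\varphi=\kappa\{rZ^c+\omega(Z^a-rZ^b-\mu_{11}G)-(1-S)\alpha\}.$$
It is uniformly bounded over $\mathcal P$. For fixed functions $\widehat r$ and $\widehat\omega$, equation (1) gives the mixed bias identity (see Rotnitzky et al., 2021)
$$\mathrm E[\widehat rZ^c+\widehat\omega(Z^a-\widehat rZ^b)]-\theta=\int(\widehat r-r)(\omega-\widehat\omega)b.\tag{2}$$

Following Newey and Robins (2018), we estimate the two functions from separate samples, so that their biases multiply in (2). Split the data into four folds. Put $L=\log n$, and let $h$ be the largest power of $1/2$ with $\lambda\equiv h^{s+d}\le L/n$. A *cell* $Q$ is a dyadic cube of side $h$. Note that
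$$\rho_n\asymp h^{s+\gamma}/L^2\asymp h^{\gamma-d}/(nL).\tag{3}$$
The following three lemmas supply the nuisance estimators. Their constructions and proofs are in Appendices B–D.

**Lemma 1.** *From the first fold one can compute bounded functions $\bar a,\bar b,\bar c,W_0\ge h^s$ such that, with probability at least $1-n^{-1}$ and with $U_0=\bar b+W_0$,*
$$|g-\bar g|\le W_0\quad(g=a,b,c),\qquad \int_QW_0^2/U_0\le C\lambda\quad\text{for every cell }Q.$$
*On this event, $\bar r=\min(\bar a/\bar b,M_1)$ and $\bar\omega=\min(\bar c/\bar b,M_1)$ satisfy*
$$|\bar r-r|+|\bar\omega-\omega|\le CW_0/U_0,\qquad \int\{(\bar r-r)^2+(\bar\omega-\omega)^2\}b\le Ch^s.$$

**Lemma 2.** *For each $\delta>0$, there is an estimator $\widehat\omega$ based on the first two folds with the following property. Conditional on a first fold in the event of Lemma 1, its restrictions to different cells are independent. Moreover, $e=(\omega-\mathrm E\widehat\omega)b$ satisfies, for every cell,*
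$$|e|\le C_\delta b,\qquad\int_Q|e|\le C_\delta\lambda/L^2,\qquad \int_Q\mathrm E(\widehat\omega-\omega)^2b\le C_\delta n^\delta\lambda.$$

**Lemma 3.** *Suppose $0<\gamma<d/2$. There are $\delta_0>0$ and an estimator $\widehat r$ based on the third fold with the following property. Conditional on part of that fold, on an event of probability at least $1-n^{-1}$,*
$$\sup_x\mathrm E\,\widehat r(x)^2\le Ch^{-s/2},\qquad \mathrm E\int(\widehat r-r)^2b\le Cn^{-\delta_0},\qquad \mathrm E\Big|\int(\widehat r-r)e\Big|\le C\rho_n.$$
*The last bound holds for each fixed $e$ with $|e|\le b$ and $\max_Q\int_Q|e|\le\lambda/L^2$.*

Lemma 3 is where the smoothness of the ratio enters. It gains the factor $h^\gamma$ even though a cell may contain almost no events, or only events close to a lower-dimensional set.

When $\gamma=0$, we take $\widehat r=\bar r$, which satisfies the same three bounds by Lemma 1. When $\gamma\ge d/2$, we use the construction for some $\gamma'\in(0,d/2)$ with $s+2\gamma'>d$.

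Let $\widehat\mu_{11}\in[0,1]$ be a histogram estimator from the first fold that is uniformly consistent in $L_2$. On the fourth fold, evaluate
$$\widehat rZ^c+\widehat\omega(Z^a-\widehat rZ^b)-\bar\omega\widehat\mu_{11}G.\tag{4}$$
Rotate the folds and average (4) over all observations to obtain $\widehat\theta$. Our estimator $\widehat\alpha$ is $\widehat\theta/\mathbb P_n(1-S)$, truncated to $[-1,2]$, where $\mathbb P_n$ denotes the sample mean.

### 2.4 Inference

The next theorem matches the lower bound; Appendix E contains the proof.

**Theorem 3.** *Under (H1)–(H4), with a sufficiently small fixed $\delta$ in Lemma 2,*
$$\sup_{P\in\mathcal P}\mathrm E_P|\widehat\alpha-\alpha|\le C(n^{-1/2}+\rho_n).$$
*If $s+2\gamma\ge d$, then $\widehat\alpha-\alpha=\mathbb P_n\varphi+o_p(n^{-1/2})$ uniformly over $\mathcal P$. In that case, $\widehat\alpha$ is asymptotically normal and attains the nonparametric efficiency bound.*

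The boundary $s+2\gamma=d$ belongs to the efficient region because there $\rho_n=n^{-1/2}(\log n)^{-3/2}$. Theorems 1 and 3 give the following special cases.

| Smoothness of the risk ratio | Necessary and sufficient for the $\sqrt n$-rate |
|---|---|
| bounded only, $\gamma=0$ | $s\ge d$ |
| same as the risks, $\gamma=s$ | $s\ge d/3$ |
| $\gamma\ge d/2$ | any $s>0$ |

## 3 Other treatments in the target population

Now suppose that the target population also uses treatments other than the two compared in the trial. Let $\pi(x)=\Pr[A=0\mid X=x,S=0]\ge\varepsilon$. With conditions (B1) and (B2) of Wang et al. in place of (A6), the same functional $\alpha$ identifies the counterfactual risk. We retain (H1)–(H4) and leave outcomes under the other treatments unrestricted. The proof of the next theorem is in Appendix E.

**Theorem 4.** *If $\pi$ is known, the minimax absolute error has order $n^{-1/2}+\rho_n$. If $\pi$ is unknown and belongs to $\mathcal H(s,M)$, the minimax absolute error lies between*
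$$C^{-1}(n^{-1/2}+\rho_n)\quad\text{and}\quad C\{n^{-1/2}+\rho_n+n^{-2s/(2s+d)}\}.$$
*These two bounds have the same order when $s\ge d/2$ or $\gamma<sd/(2s+d)$.*

## 4 Discussion

Under (H1)–(H4), a bounded influence function and accurately estimated risks do not guarantee $\sqrt n$-inference on the relative scale. The limiting factor is the part of the covariate space where the baseline risk is about $n^{-s/(s+d)}$. A smooth risk ratio allows information to be borrowed across that region, and the rate shows exactly how much this helps.

Our estimator uses known smoothness indices and many sample splits. It is designed to establish attainability, and we have not examined its finite-sample performance. We do not treat rough covariate densities or samples of very different sizes. For unknown $\pi$, the exact rate outside the two cases in Theorem 4 remains undetermined.

## Appendix A: Proofs of Theorems 1 and 2

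Take $f_0=f_1=1/2$. For the term $n^{-1/2}$, apply Le Cam's two-point bound with all three risks equal to $1/2$, or all equal to $1/2+1/(4\sqrt n)$. This term dominates when $\gamma\ge d/2$, so assume $\gamma<d/2$. We use moment matching on disjoint bumps, as in Lepski et al. (1999) and Han et al. (2020).

*Two priors.* Let $D=\lceil8L\rceil$ and $\eta=1/(16D^2)$. Suppose a polynomial $p$ of degree at most $D$ approximates $\eta/\xi$ within $1/8$ on $[\eta,1]$. Then $p(\eta)-p(2\eta)\ge1/4$. Markov's inequality $\|p'\|_\infty\le2D^2\|p\|_\infty/(1-\eta)$ bounds the same difference by $3/20$, a contradiction.

By the Hahn–Banach and Riesz theorems, there are therefore probability measures $\nu_0,\nu_1$ on $[\eta,1]$ with equal moments through order $D$ and
$$\int(\eta/\xi)\,d(\nu_1-\nu_0)\ge1/4.$$

*The laws.* Fix a $C^\infty$ function $\phi:\mathbb R^d\to[0,1]$ that is positive exactly on $(0,1)^d$. Let $\phi_Q$ be its translate and dilate to the cell $Q$. For $\xi_Q\in[\eta,1]$ and a small constant $k_0>0$, define on $Q$
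$$\mu_{10}=k_0h^s\xi_Q\phi_Q,\qquad \mu_{00}=\mu_{10}+k_0h^s\eta\phi_Q,\qquad \mu_{11}=\mu_{10}+k_0^2h^{s+\gamma}\eta\phi_Q^2.$$
Then $r=1+k_0h^\gamma(\eta/\xi_Q)\phi_Q$ and $\mu_{00}/\mu_{10}\le2$. All derivatives of $\phi_Q$ vanish on the boundary of $Q$, so (H1)–(H4) hold for small $k_0$. This remains true when cells of different sizes are combined, each with its own $h$ and $\eta$.

Let $\mathcal R$ be a fixed finite union of dyadic cubes. Under prior $j\in\{0,1\}$, draw $\xi_Q$ independently from $\nu_j$ for the cells in $\mathcal R$. Hold the risks outside $\mathcal R$ fixed.

*The priors cannot be distinguished.* The law of $(X,S,A)$ does not depend on the $\xi_Q$. Given these variables, an individual $i$ in $Q$ has event probability $t_i+v_i\xi_Q$, where $t_i,v_i\ge0$ are known, $t_i+v_i\le1$, and $v_i\le h^s$.

Generate the outcome as follows. With probability $v_i$, call the individual informative and draw a Bernoulli$(\xi_Q)$ outcome. Otherwise draw a Bernoulli$\{t_i/(1-v_i)\}$ outcome. If each cell has at most $D$ informative individuals, moment matching makes the two mixture laws identical.

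The number of informative individuals in a cell is binomial with mean at most $n\lambda\le L$. It exceeds $D$ with probability at most $(\exp(1)L/D)^D\le n^{-8}$. The total variation distance between the mixtures is thus at most $n^{-7}$.

*The estimands are separated.* The contribution of $Q$ to $\alpha$ is
$$\int_Q\mu_{00}+k_0^2h^{s+\gamma+d}\eta(1+\eta/\xi_Q)\|\phi\|_2^2.$$
The first term has the same mean under both priors. By (3), the prior means of $\alpha$ therefore differ by at least $4k_1|\mathcal R|\rho_n$ for a constant $k_1>0$. Under either prior, the standard deviation of $\alpha$ is at most $Ch^{s+d/2}=o(\rho_n)$.

Consider the test that selects the prior mean nearer to $\widehat\alpha$. Its average error probability is at least $1/2-o(1)$. By Chebyshev's inequality, under the equal mixture of the two priors,
$$\Pr\big[|\widehat\alpha-\alpha|>k_1|\mathcal R|\rho_n\big]\ge1/4\tag{5}$$
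for all $n\ge n_0(\mathcal R)$. The threshold $n_0$ depends on neither the estimator nor the risks outside $\mathcal R$. Taking $\mathcal R=[0,1]^d$ proves Theorem 1.

*A fixed law.* For $j\ge1$, let $\mathcal R_j=[0,2^{1-j}]^d\setminus[0,2^{-j}]^d$. Choose increasing $n_j\ge n_0(\mathcal R_j)$ with $u_{n_j}\le k_1|\mathcal R_j|$. Independently on each $\mathcal R_j$, use the mixture prior for sample size $n_j$. Every resulting law belongs to $\mathcal P$.

Conditioning on the other regions, (5) shows that the prior mean of $\Pr_P[|\widehat\alpha_{n_j}-\alpha|>u_{n_j}\rho_{n_j}]$ is at least $1/4$ for each $j$. By the reverse Fatou lemma, the limit superior is at least $1/4$ for some $P$. ∎

## Appendix B: Proof of Lemma 1

We use pairwise tests in the manner of Birgé (1986) and Baraud et al. (2017). Fix $g\in\{a,b,c\}$ and a cell $Q$. Add a constant multiple of $h^s$ to a Taylor polynomial of $g$, and round its coefficients to multiples of $h^s$. This gives a polynomial $p_g$ of degree less than $s$ with
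$$g+h^s\le p_g\le g+C_0h^s\quad\text{on }Q.$$
It belongs to a known set $\mathcal N$ of at most $n^C$ such polynomials, each with values in $[h^s,C]$ on $Q$.

For $p,p'\in\mathcal N$, put
$$\psi=1_Q\frac{p-p'}{p+p'},\qquad\Delta(p,p')=\int_Q\frac{(p-p')^2}{p+p'}.$$
Accept $p$ if, for every $p'$, the fold mean of $Z^g\psi(X)$ is within $\Delta(p,p')/4+K\lambda$ of $\int\psi p$.

For $p=p_g$, equation (1) shows that $Z^g\psi(X)$ is bounded, has variance at most $\Delta/\varepsilon$, and has mean within $C_0\lambda$ of $\int\psi p$. Take the constant $K$ large. Bernstein's inequality and a union bound show that, with probability at least $1-n^{-1}$, $p_g$ is accepted for all $g$ and $Q$. If both $p$ and $p'$ are accepted, then
$$\Delta=\int\psi(p-p')\le\Delta/2+2K\lambda,$$
so $\Delta\le4K\lambda$.

Let $\bar g$ be any accepted polynomial. Among the differences $p-\bar g$ with $p$ accepted, choose a basis $e_1,\dots,e_k$ of their span with maximal absolute determinant. Here $k\le C$. By Cramer's rule, every such difference has coefficients in $[-1,1]$ in this basis. Hence
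$$|g-\bar g|\le W_g\equiv C_0h^s+\sum_i|e_i|,$$
$$\int_Q\frac{W_g^2}{\bar g+W_g}\le(k+1)\Big\{C_0\lambda+\sum_i\int_Q\frac{e_i^2}{\bar g+|e_i|}\Big\}\le C\lambda.$$
Set $W_0=W_a+W_b+W_c$. Since $\bar g+W_g\le g+2W_g\le CU_0$, we obtain $\int_QW_0^2/U_0\le C\lambda$.

Finally, $|\bar r-r|\le C\min(1,W_0/\bar b)\le CW_0/U_0$, and likewise for $\bar\omega$. The integrated bounds follow from $b\le U_0$. ∎

## Appendix C: Proof of Lemma 2

A *block* of mean size $m$ consists of an independent Poisson$(m)$ number of fresh observations. It is a Poisson process, so its restrictions to disjoint sets are independent. The blocks taken from a fold will have total mean size at most half the fold. We analyze them as if the fold could be extended indefinitely. The probability that extension is needed is exponentially small, and Appendix E accounts for it.

Let $T_D$ be the Chebyshev polynomial and define
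$$F_D(z)=\frac{1-T_D(1-2z)}{2D^2z}.$$
Since $F_D(\sin^2t)=\{\sin(Dt)/(D\sin t)\}^2$, we have $F_D(0)=1$ and $0\le F_D(z)\le\min\{1,(D^2z)^{-1}\}$ on $[0,1]$. We also use the standard fact that a polynomial of degree $D$ bounded by one on $[0,1]$ has absolute coefficient sum at most $C^D$.

Condition on the first fold and fix a small $v>0$. We choose integers $D\le L$ and $J$ below.

*Linear estimators.* Let $B(x)$ be the largest number of the form $h^sn^{iv}$, $i=0,1,\dots$, not exceeding $U_0(x)$. This function takes at most $C_v$ values.

For each such value $B$ and each $0\le l\le J$, consider the piecewise polynomials of degree less than $s$ on dyadic cubes of side $2^{-l}h$. Let $K_{l,B}$ be their reproducing kernel in $L_2\{dt/(U_0(t)+B)\}$. Put
$$k_l(x,t)=\frac{K_{l,B(x)}(x,t)}{U_0(t)+B(x)},\qquad K_l(x)=K_{l,B(x)}(x,x).$$
The kernel $k_l$ reproduces polynomials at $x$, and $\int k_l(x,t)^2\{U_0(t)+B(x)\}\,dt=K_l(x)$. The trace of a projection equals its rank, so summing over the values of $B$ gives $\int_QK_l/U_0\le C_v2^{ld}$.

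Define
$$W^2=W_0^2+\lambda\sum_{l=0}^J2^{-l(d+s)}K_l,\qquad U=\bar b+W,\qquad\zeta=W/U,\qquad\chi=(h^s/B)^{1/2}.$$
Then $\zeta,\chi\le1$. Using $B\ge n^{-v}U_0$ and the Cauchy–Schwarz inequality,
$$\int_QW^2/U\le\int_QW^2/U_0\le C_v\lambda,\qquad\int_QW\chi\le C_vn^{v/2}\lambda.\tag{6}$$

Take $D$ blocks of mean size $m\asymp n/D$. In each, compute $\widehat g_l(x)=m^{-1}\sum_iZ_i^gk_l(x,X_i)$ for $g=b,c$. Because $m\lambda\ge1/C$,
$$\operatorname{Var}\widehat g_l\le CK_l/m\le C2^{l(d+s)}W^2.$$
Taylor expansion at $x$ and the Cauchy–Schwarz inequality give
$$|\mathrm E\widehat g_l-g|\le C(2^{-l}h)^s(K_l2^{-ld}h^d/B)^{1/2}\le C2^{-ls/2}W\chi.$$
These two constants do not depend on $v$.

*A polynomial correction.* Put $z=b/U\in[0,1]$ and $y=(c-\bar\omega b)/U$. Then $y/z=\omega-\bar\omega$, $|\omega-\bar\omega|\le C\zeta$, and $1-z\le2\zeta$. Let
$$\Psi(z)=(1-z)F_D(z),\qquad p(z)=\frac{1-\Psi(z)}z=\sum_{j<D}p_jz^j.$$

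At each level $l$, estimate $y$ from block $0$ and $z$ from each block $i\ge1$ by substituting $\widehat b_l$ and $\widehat c_l$. Let $\widehat y_{[l]}$ and $\widehat z^{(i)}_{[l]}$ be the differences between levels $l$ and $l-1$, with level $-1$ equal to zero. Using a truncation related to that of Robins et al. (2008), set
$$\widehat\omega=\bar\omega+\sum_{j<D}p_j\sum_{l_0+\dots+l_j\le J}\widehat y_{[l_0]}\prod_{i=1}^j\widehat z^{(i)}_{[l_i]}.$$
Its restrictions to different cells are independent.

The factors in each product are independent. Their root mean squares are at most $C\zeta2^{l_0(d+s)/2}$ for the first and $C2^{l_i(d+s)/2}$ for the others. Summing geometric series gives, for a constant $C_1$ not depending on $v$,
$$\{\mathrm E(\widehat\omega-\bar\omega)^2\}^{1/2}\le C_1^D2^{J(d+s)}\zeta.\tag{7}$$

For the mean, append a level $J+1$ equal to the true value of $y$ or $z$. The unrestricted sum of products of mean increments is then $yz^j$. Mean increments are at most $C$ at level zero and at most $C\zeta\chi2^{-ls/2}$ at level $l\ge1$. Every omitted product has $\sum_il_i>J$ and so contains a positive level. Enlarging $C_1$ if necessary,
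$$|\mathrm E\widehat\omega-\bar\omega-yp(z)|\le C_1^D2^{-Js/4}\zeta\chi.\tag{8}$$

Choose $D=\lfloor vL/\log C_1\rfloor$ and $J=\lceil(8v/s)\log_2n\rceil$. Since $\omega-\bar\omega-yp(z)=(\omega-\bar\omega)\Psi(z)$, equation (8) gives $|e|\le Cb$ and
$$|e|\le C\zeta Uz\Psi(z)+n^{-v}W\chi\le \frac{CW^2}{UD^2}+n^{-v}W\chi.$$
By (6), $\int_Q|e|\le C_v\lambda/L^2$. Finally, $\zeta^2b\le W^2/U$, so (6) and (7) give the second moment bound when $v$ is small enough relative to $\delta$. ∎

## Appendix D: Proof of Lemma 3

Retain each trial participant with $Y=1$ with probability $\varepsilon/q(X)$ if treated and $\varepsilon/\{1-q(X)\}$ otherwise. Call the retained participants *cases*. In a block of mean size $m$, their locations form a Poisson process with intensity $m\varepsilon(a+b)$. Given the locations, their treatment indicators are independent with mean
$$\sigma=r/(1+r)\le M/(1+M)<1.$$
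We have $\sigma\in\mathcal H(\gamma,C)$ and $r=\sum_{j\ge1}\sigma^j$.

In this appendix, interpolation uses the polynomials in $x$ of degree less than $\gamma$, a space of dimension $N$. We use the Mecke formula (Last and Penrose, 2017, Chapter 4): for a Poisson process $\Pi$ with finite nonatomic intensity $\Lambda$ and bounded $f$,
$$\mathrm E\sum_{B\subset\Pi,\,|B|=k}f(B,\Pi\setminus B)=\frac1{k!}\int\mathrm Ef(B,\Pi)\,\Lambda^k(dB).\tag{9}$$
Fix a small $v>0$. Constants in exponents of the form $n^{Cv}$ do not depend on $v$.

*Step 1: a preliminary estimator.* Let $k=\lceil n^v\rceil$. Take $K=2k\lceil L^2\rceil$ blocks, each of mean size of order $n/K$.

For each block and each dyadic cube $R$ of side at least $h$, choose the $N$ cases in $R$ that maximize the absolute interpolation determinant. Let $w_1,\dots,w_N$ be their Lagrange polynomials. Say that $x\in R$ is *covered* if $\max_i|w_i(x)|\le1$. With fewer than $N$ cases, no point is covered. Otherwise, Cramer's rule shows that every case in $R$ is covered.

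The uncovered set is thus determined by at most $N$ cases and contains no other case. By (9), it has intensity greater than $t$ with probability at most $(N+1)n^N\exp(-t)$. This is the compression argument of Littlestone and Warmuth (1986). Take $t=(N+5)L$ and apply a union bound. With probability at least $1-n^{-1}$, for all $R$,
$$\int_Rb\,1\{\text{uncovered in some block}\}\le CK^2L/n\le n^{3v-1}.\tag{10}$$
Condition on case locations in these blocks that satisfy (10).

Fix a small dyadic constant $H_0$. Let $\ell(x)\in[h,H_0]$ be the smallest dyadic side at which $x$ is covered in all blocks. At that side, each block gives an estimate $\sum_iw_i(x)A_i$ of $\sigma(x)$, with bias at most $C\ell(x)^\gamma$ and variance at most $N$.

Average these estimates in groups of $k$ to obtain independent estimates $\widehat\sigma_i$. For small $H_0$, their second moments are at most a constant less than one. Define
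$$\widetilde r=\sum_{j=1}^{\lceil L^2\rceil}\prod_{i=1}^j\widehat\sigma_i,$$
and define $\widetilde r'$ in the same way from the remaining groups. If no side works, put $\widetilde r=\widetilde r'=0$ and $\ell(x)=2H_0$. Telescoping each product against $\sigma^j$ gives, for both copies,
$$|\mathrm E\widetilde r-r|\le C\ell(x)^\gamma,\qquad\mathrm E(\widetilde r-r)^2\le C\{\ell(x)^{2\gamma}+n^{-v}\}.\tag{11}$$

Let $H\asymp hn^{7v}$ be dyadic. By (3), (10), and $d-\gamma>1/2$,
$$\int_{\{\ell(x)>H\}}\ell(x)^\gamma b\le Cn^{3v-1}H^{\gamma-d}=o(\rho_n).$$
Also, $h^\gamma\int|e|\le C\rho_n$. It therefore remains to reduce the bias where $h<\ell(x)\le H$.

*Step 2: extrapolation in the sample size.* We use a sample of size $n$ to imitate the bias of an interpolant based on $nL$ observations. The idea comes from species extrapolation (Orlitsky et al., 2016). We combine it with the sampling structure of linear programs (Gärtner and Welzl, 2001).

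Fix $x$, and consider a fresh block of mean size $t$. Give each case in the dyadic cube of side $H$ containing $x$ the price $u_i(h+|X_i-x|)^\gamma$, where the marks $u_i$ are independent and uniform on $[1,2]$. Let $\mathcal C$ be the minimum of
$$\sum_i|w_i|\,u_i(h+|X_i-x|)^\gamma$$
over weights satisfying $\sum_iw_ip(X_i)=p(x)$ for every polynomial $p$ of degree less than $\gamma$. Set $\mathcal C=\infty$ if there are no such weights.

Almost surely, any $N$ of the evaluation functionals at $x,X_1,X_2,\dots$ are linearly independent. When there are at least $N$ cases, the minimum is therefore attained on a set $B$ of exactly $N$ cases. The marks make $B$ almost surely unique.

For a candidate $B$, let $p_B$ be the polynomial that equals $\operatorname{sign}(w_i)$ times the price at each case in $B$. By linear programming duality, $B$ is optimal exactly when no other case has a price below $|p_B(X_i)|$. With fewer than $N$ cases, let $B$ contain them all.

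In either situation, $B$ is selected exactly when the other marked cases avoid a set determined by $B$. Write $t\Lambda$ for the intensity of marked cases and $t\vartheta(B)$ for the intensity of that set. By (9), every bounded function $F$ of the selected set satisfies
$$\mathrm E_tF=\sum_{i=0}^N\frac{t^i}{i!}\int F(B)\exp\{-t\vartheta(B)\}\,\Lambda^i(dB).\tag{12}$$

With $F_D$ as in Appendix C, define
$$\Phi(z)=zF_D(1-z)^{N+2}=\sum_{j\ge1}c_jz^j.$$
Then $\sum_jc_j=1$. Choose $D\asymp vL$ so that $\sum_j|c_j|\le n^v$.

The polynomial $T_D(1-2z)$ is uniformly bounded for complex $z$ within $D^{-2}$ of $[0,1]$. Using the maximum principle near zero, $|F_D(z)|\le C/(1+D^2|z|)$ there. Cauchy's estimates then give, for $0\le i\le N$ and $y\ge0$,
$$\Big|\frac{d^i}{dy^i}\Phi(\mathrm e^{-y})\Big|\le\frac{C\mathrm e^{-y}D^{2i}}{\{1+D^2(1-\mathrm e^{-y})\}^{N+2}}\le\frac{CD^{2i}}{(1+D^2y)^{N+2}}.$$

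Apply this bound to (12) at $t=jm$, with $y=m\vartheta(B)$, and use
$$(1+D^2y)^{-N-2}=\frac1{(N+1)!}\int_0^\infty u^{N+1}\mathrm e^{-u(1+D^2y)}\,du.$$
A second application of (12) yields
$$\Big|\sum_jc_j\mathrm E_{jm}F\Big|\le C\int_0^\infty(u+u^{N+1})\mathrm e^{-u}\,\mathrm E_{uD^2m}|F|\,du.\tag{13}$$

Take $(N+2)D$ fresh blocks of mean size $m\asymp n/D$, so that $D^2m\asymp nL$. Put $C_2=2N(1+\sqrt d)^\gamma$. From the union of the first $j$ blocks, compute
$$I_j=1\{\mathcal C\le C_2H^\gamma\},\qquad V_j=I_j\sum_iw_iA_i.$$
Set $\widehat I=\sum_jc_jI_j$ and $\widehat V=\sum_jc_jV_j$. Both are bounded by $Cn^{Cv}$, because $\sum_i|w_i|\le\mathcal C/h^\gamma$. By (13), $|\mathrm E\widehat I|\le C$.

Define
$$\Gamma(x)=|\mathrm E\widehat V-\sigma\mathrm E\widehat I|+H^\gamma|1-\mathrm E\widehat I|.$$
Taylor expansion gives $|\sum_iw_i\sigma(X_i)-\sigma(x)|\le C\mathcal C$. Each term of $\Gamma$ is therefore a left side of (13), with $|F|\le C\min(\mathcal C,H^\gamma)$.

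We now bound this minimum. In a dyadic cube of side $\ell\in[h,H]$, all but at most $N$ cases can be interpolated from $N$ other cases with weights in $[-1,1]$, by the determinant argument of Step 1. Any point that can be so interpolated has $\mathcal C\le C_2\ell^\gamma$. Applying (9) to single cases gives
$$\int b(x)\Pr\nolimits_t[\mathcal C(x)>C_2\ell^\gamma]\,dx\le C\ell^{-d}/t.$$
Summing over dyadic $\ell$,
$$\int|e|\,\mathrm E_t\min(\mathcal C,H^\gamma)\le C(\rho_n+h^{\gamma-d}/t).$$
Substitute $t=uD^2m$ and use (3) and (13). This gives
$$\int\Gamma|e|\le C\rho_n.\tag{14}$$

*Step 3: the corrected estimator.* Define
$$\widehat r=\widetilde r+1\{h<\ell(x)\le H\}(1+\widetilde r')\{(1+\widetilde r)\widehat V-\widetilde r\widehat I\}.$$
Where the indicator equals one, write $\mathrm E\widetilde r=r+\Delta$ and $\mathrm E\widetilde r'=r+\Delta'$. By (11), both biases are $O(H^\gamma)$. Conditional independence gives
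$$\mathrm E\widehat r-r=\Delta+(1+r+\Delta')\Big\{(1+r+\Delta)(\mathrm E\widehat V-\sigma\mathrm E\widehat I)-\frac{\Delta\,\mathrm E\widehat I}{1+r}\Big\}.$$
Its absolute value is at most $C(\Gamma+H^{2\gamma})$. For small $v$ we have $H^2\le h$. Together with Step 1 and (14), this shows that $\int|\mathrm E\widehat r-r||e|\le C\rho_n$.

Next, $\sup_x\mathrm E\,\widehat r(x)^2\le Cn^{Cv}$. By (10), $\int_{\{\ell(x)>h\}}b\le Cn^{3v}h^s$. With (11), these bounds give the first two assertions of the lemma when $v$ is small.

Finally, split $\int\widehat re$ according to $\ell=\max\{\ell(x),H\}$, and then according to the dyadic cube of side $\ell$ containing $x$. For fixed $\ell$, the pieces use data in disjoint cubes and are independent. The integral of $|e|$ over each piece is at most $Cn^{Cv-1}$. This follows from the cell bound on $e$ when $\ell=H$, and from (10) applied to the children of the cube when $\ell>H$.

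Adding standard deviations over $\ell$ gives
$$\operatorname{sd}\Big(\int\widehat re\Big)\le Cn^{Cv-1}h^{-d/2}\le Cn^{Cv}h^{s+d/2}=o(\rho_n)$$
for small $v$, since $\gamma<d/2$. This proves the third assertion. ∎

## Appendix E: Proofs of Theorems 3 and 4

*Proof of Theorem 3.* If $\gamma\ge d/2$, the model is contained in the model for the index $\gamma'$ of Section 2.3, with a larger radius. The corresponding $\rho_n$ is $o(n^{-1/2})$, so it suffices to treat $\gamma<d/2$.

Set $\widehat\alpha=0$ if a construction is undefined or a fold runs out of observations. These events, the failure events of Lemmas 1 and 3, and the event $\mathbb P_n(1-S)<\varepsilon/2$ have total probability $O(n^{-1})$. Because $\widehat\alpha$ is bounded, they are negligible.

Consider one rotation of the folds, and condition as in Lemmas 2 and 3. Then $\widehat r$ and $\widehat\omega$ are independent. Choose $\delta<\min\{\delta_0,s/(2s+2d)\}$. The right side of (2) equals
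$$\int(\widehat r-r)e-\int(\widehat r-r)(\widehat\omega-\mathrm E\widehat\omega)b.$$
The first term has mean absolute value at most $C\rho_n$ by Lemmas 2 and 3. Given $\widehat r$, the second is a sum of independent centered contributions from the cells. By the Cauchy–Schwarz inequality, its second moment is at most
$$\mathrm E\int(\widehat r-r)^2b\cdot\max_Q\int_Q\operatorname{Var}(\widehat\omega)\,b\le Cn^{\delta-\delta_0}\lambda=o(n^{-1}).$$

The last term of (4) has mean zero, because $\mathrm E[G\mid X]=0$. The difference between (4) and its value at the true nuisance functions is
$$(\widehat r-r)(Z^c-\omega Z^b)+(\widehat\omega-\omega)(Z^a-\widehat rZ^b)-(\bar\omega\widehat\mu_{11}-\omega\mu_{11})G.$$
By (1), the three lemmas, and $\mu_{11}^2f_1\le Mb$, its second moment is at most
$$C\{n^{-\delta_0}+n^\delta h^{s/2}+\|\widehat\mu_{11}-\mu_{11}\|_2^2\}.$$
The expectation of this bound tends to zero uniformly. The centered fold mean of the difference is therefore $o(n^{-1/2})$ in mean absolute value.

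Combining the rotations gives
$$\widehat\theta-\alpha\mathbb P_n(1-S)=\kappa^{-1}\mathbb P_n\varphi+R_n,$$
where $\mathrm E|R_n|\le C\rho_n+o(n^{-1/2})$ off the negligible events. Dividing by $\mathbb P_n(1-S)$ proves the risk bound. When $s+2\gamma\ge d$, we have $\rho_n=o(n^{-1/2})$, and the expansion follows. ∎

*Proof of Theorem 4.* For the lower bounds, use Appendix A with outcomes equal to zero under the other treatments. Take $\pi=1/2$ when $\pi$ is unknown.

The risk bound for $\widehat\theta$ uses $Z^c$ only through (1), the smoothness of $c$, and the bound $c\le Cb$. When $\pi$ is known, it therefore holds with $Z^c=(1-S)1(A=0)Y/\pi(X)$.

When $\pi$ is unknown, use a fifth fold to estimate $\pi$ and the three risks with mean squared $L_2$ error $O\{n^{-2s/(2s+d)}\}$. Project $\widehat\pi$ in $L_2$ onto the closed convex set of functions in $\mathcal H(s,M)$ with values in $[\varepsilon,1]$. This does not increase its error.

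The map $(x_1,x_2,x_3)\mapsto x_1x_3/x_2$, extended by zero at the origin, is Lipschitz on the convex cone $\{0\le x_1,x_3\le Mx_2\}$. Project the estimated risks pointwise onto this cone, apply the map, and truncate to $[0,1]$. This gives an estimator $\widehat\mu_{01}$ of $\mu_{01}=r\mu_{00}$ with the same rate.

Now use $Z^c=(1-S)1(A=0)Y/\widehat\pi(X)$. Conditional on the fifth fold, (1) holds with $c$ replaced by $c\pi/\widehat\pi$, which lies in a fixed Hölder ball and is at most $Cb$. After enlarging the constants in its construction, $\widehat\theta$ therefore estimates $\int rc\pi/\widehat\pi$ with error $O(n^{-1/2}+\rho_n)$.

Add to $\widehat\theta$ the mean, over the other four folds, of
$$(1-S)\widehat\mu_{01}(X)\{1-1(A=0)/\widehat\pi(X)\}.$$
This contributes sampling error $O(n^{-1/2})$. The remaining discrepancy from $\theta$ is
$$\int(\widehat\mu_{01}-\mu_{01})(1-\pi/\widehat\pi)f_0.$$
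By the Cauchy–Schwarz inequality, its mean absolute value is $O\{n^{-2s/(2s+d)}\}$. Dividing by $\mathbb P_n(1-S)$ and truncating gives the upper bound. The final assertion follows by comparing exponents. ∎
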